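\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\drelu}{\mathsf{DReLU}}
\newcommand{\ddrelu}{\mathsf{dDReLU}}
\newcommand{\qsum}{\mathrm{sum}}
\newcommand{\qmax}{\mathrm{max}}
\newcommand{\osc}{\operatorname{osc}}

\title{A Derivative-Free Proof of the In-Degree Convergence Bound for Double Rectified Linear Unit-based Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Quantitative Bipolar Argumentation Framework (QBAF), strengths are obtained by an iteration that need not converge when the graph has cycles. Alfano, Greco, La Cava, Parisi and Trubitsyna introduced the semantics \sem{ddrl}, with a weight parameter $\gamma\geq0$. Their main theorem says that, for maximum in-degree $d$, it converges if $\gamma<2/(3d)$ in its sum variant and if $\gamma<1/d$ in its max variant. We give a short, self-contained proof of this theorem. After a change of variables the two variants use the same aggregation function, and one algebraic identity bounds its variation. The proof takes no derivatives, makes no distinction according to whether attack or support prevails, and also covers the non-smooth semantics \sem{drl} under the same conditions.
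\end{abstract}

\section{Introduction}

Formal argumentation studies how conflicting claims should be evaluated, starting from the attack graphs of \citet{Dung95}. A \emph{Quantitative Bipolar Argumentation Framework} (QBAF) also has supports and numerical initial strengths \citep{Baroni19}. A \emph{modular semantics} revises these strengths repeatedly, by aggregating the strengths of the parents of each argument and passing the result to an influence function \citep{MN18}. Final strengths exist only if this process converges.

\citet{Alfano26a} proposed an aggregation that discounts the difference between support and attack when the two are nearly balanced. It has a sum variant and a max variant. Combined with a clamping function it gives the semantics \sem{drl}, and combined with a smooth approximation of that function it gives \sem{ddrl}. In both, a parameter $\gamma$ sets the weight of the aggregate, and convergence depends on it.

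\begin{example}\label{ex:intro}
Let two arguments of initial strength $1$ attack each other. Under \sem{drl}, their common strength $u$ is replaced at each step by $\max\{0,1-\gamma u/2\}$. For $\gamma=1/2$ it tends to $4/5$, while for $\gamma=4$ it takes the values $1,0,1,0,\dots$ \hfill$\Box$
\end{example}

The main convergence result of \citet[Theorem~2]{Alfano26a} is that \sem{ddrl} converges on QBAFs of maximum in-degree $d$ if $\gamma<2/(3d)$ (sum variant) or $\gamma<1/d$ (max variant). Those authors pass to the smooth function in order to obtain this guarantee, and they point to the contraction method of \citet{Potyka19}, with Lipschitz constants $3d$ and $2d$ for the aggregation. The substance of the theorem lies in these constants: the aggregation is a piecewise rational function whose denominator can vanish.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We rewrite the aggregation in terms of the margin and the strength of the weaker side. One identity then gives both constants, as $d+2d$ and $d+d$.
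\item We deduce the full theorem without derivatives and without using any earlier result. The proof applies unchanged to \sem{drl}.
\item Separately, we show that the same estimate yields the later sufficient condition of \citet{Alfano26b}, which concerns the strongly connected components of a finite QBAF.
\end{itemize}

\section{Preliminaries}

We fix notation for the frameworks and for the two semantics of \citet{Alfano26a}.

\begin{definition}[QBAF]
A QBAF $\Delta=\langle A,R,S,\tau\rangle$ has arguments $A$, attacks $R\subseteq A\times A$, supports $S\subseteq A\times A$, and initial strengths $\tau_a\in[0,1]$ for $a\in A$. A \emph{parent} of $a$ is any $b$ with $(b,a)\in R\cup S$. We write $d$ for the largest number of parents of an argument, and assume it is finite.
\end{definition}

The relations $R$ and $S$ may overlap, and a parent that both attacks and supports is counted once in $d$. An \emph{assignment} is a map $x:A\to[0,1]$. Distances between assignments are measured by $\|x-x'\|=\sup_a|x(a)-x'(a)|$.

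\paragraph{Aggregation.} For an argument $a$ and an assignment $x$, let
\[
\alpha_+=\sum_{(b,a)\in S}x(b),\qquad \alpha_-=\sum_{(b,a)\in R}x(b),\qquad \alpha=\alpha_+-\alpha_-.
\]
For $q\in\{\qsum,\qmax\}$, the aggregate is
\[
\delta_q=\frac{\alpha\,|\alpha|}{q(\alpha_+,\alpha_-)},
\]
with $\delta_q=0$ if $\alpha_+=\alpha_-=0$. We leave $a$ and $x$ implicit. A prime marks the same quantity for the same argument under a second assignment $x'$.

\paragraph{Influence.} For $k>0$, let
\[
\drelu(z)=\max\{-1,\min\{1,z\}\},\qquad
\ddrelu_k(z)=\frac1k\ln\frac{1+e^{k(z+1)}}{1+e^{k(z-1)}}-1 .
\]
Write $D$ for $\drelu$ under \sem{drl} and for $\ddrelu_k$ under \sem{ddrl}. \citet{Alfano26a} take $k=100$ by default. Given $\gamma\geq0$, the \emph{update function} is
\begin{equation}\label{eq:update}
F(x)(a)=\frac{D(2\tau_a-1+\gamma\,\delta_q)+1}{2}.
\end{equation}
The \emph{computation} is the sequence $\rho^0=\tau$, $\rho^{i+1}=F(\rho^i)$. It \emph{converges} if $\lim_i\rho^i(a)$ exists for every $a\in A$.

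\section{Lipschitz Bounds for the Semantics}

The update function is a composition of two maps, which we bound in turn.

\subsection{Rewriting the Aggregation Function}

Let $\mu=\min\{\alpha_+,\alpha_-\}$ be the strength of the weaker side. The larger of $\alpha_+,\alpha_-$ is $|\alpha|+\mu$, and their sum is $|\alpha|+2\mu$. Hence
\[
q(\alpha_+,\alpha_-)=|\alpha|+m_q\,\mu,\qquad\text{where } m_{\qmax}=1,\quad m_{\qsum}=2 .
\]
Both variants are therefore the function $\alpha|\alpha|/(|\alpha|+w)$, evaluated at $w=m_q\mu$. The next proposition says that this function is $1$-Lipschitz in $\alpha$ and in $w$.

\begin{proposition}\label{prop:agg}
For every argument, any two assignments and $q\in\{\qsum,\qmax\}$,
\[
|\delta_q-\delta_q'|\leq|\alpha-\alpha'|+m_q\,|\mu-\mu'| .
\]
\end{proposition}

\begin{proof}
Put $w=m_q\mu$ and $\eta=|\alpha|/(|\alpha|+w)\in[0,1]$, reading $0/0$ as $0$. Then $\delta_q=\eta\alpha$ and $\eta(|\alpha|+w)=|\alpha|$, and likewise with primes. It follows that
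\begin{equation}\label{eq:key}
(\eta-\eta')(|\alpha'|+w')=\eta\,(w'-w)+(1-\eta)(|\alpha|-|\alpha'|),
\end{equation}
since both sides equal $\eta w'-(1-\eta)|\alpha'|$. As $|\alpha'|\leq|\alpha'|+w'$, Equation~\ref{eq:key} gives
\begin{align*}
|\eta\alpha-\eta'\alpha'|&\leq\eta\,|\alpha-\alpha'|+|\eta-\eta'|\,|\alpha'|\\
&\leq\eta\,|\alpha-\alpha'|+|w-w'|+(1-\eta)\,|\alpha-\alpha'|\\
&=|\alpha-\alpha'|+|w-w'|.\qedhere
\end{align*}
\end{proof}

\subsection{Bounding the Influence Function}

For the influence function it is enough to compare increments.

\begin{proposition}\label{prop:inf}
Both $\drelu$ and $\ddrelu_k$, for any $k>0$, are $1$-Lipschitz and take values in $[-1,1]$.
\end{proposition}

\begin{proof}
We have $D(z)=g(z+1)-g(z-1)-1$, with $g(z)=\max\{0,z\}$ or $g(z)=\frac1k\ln(1+e^{kz})$, respectively. For $h\geq0$, every increment $g(z+h)-g(z)$ lies in $[0,h]$. For the second function, this is the inequality $1+e^{kz}\leq1+e^{k(z+h)}\leq e^{kh}(1+e^{kz})$. Taking $h=2$ gives the range of $D$. Moreover, $D(z+h)-D(z)$ is a difference of two numbers in $[0,h]$, so its absolute value is at most $h$.
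\end{proof}

In particular, $F$ maps assignments to assignments.

\section{Convergence Analysis}

We can now prove the theorem of \citet{Alfano26a}. When $d=0$, the bounds on $\gamma$ are read as $+\infty$.

\begin{theorem}\label{thm:main}
Let $\Delta$ be a QBAF with maximum in-degree $d$. Suppose that $q=\qsum$ and $0\leq\gamma<\frac{2}{3d}$, or that $q=\qmax$ and $0\leq\gamma<\frac1d$. Then the computation converges under \sem{ddrl}, for every $k>0$, and under \sem{drl}.
\end{theorem}

\begin{proof}
The hypothesis says that $\lambda=\frac\gamma2(1+m_q)\,d<1$. Fix an argument $a$ and assignments $x,x'$, and let $\varepsilon=\|x-x'\|$. Each of $\alpha_+,\alpha_-,\alpha$ is a combination of at most $d$ strengths with coefficients in $\{-1,0,1\}$, so it changes by at most $d\varepsilon$ from $x$ to $x'$. The same is then true of $\mu=\min\{\alpha_+,\alpha_-\}$. By Propositions~\ref{prop:inf} and~\ref{prop:agg},
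\[
|F(x)(a)-F(x')(a)|\leq\frac\gamma2\,|\delta_q-\delta_q'|\leq\frac\gamma2\,(d\varepsilon+m_q\,d\varepsilon)=\lambda\varepsilon .
\]
By induction $\|\rho^{i+1}-\rho^i\|\leq\lambda^i$. Thus the series $\sum_i(\rho^{i+1}(a)-\rho^i(a))$ converges absolutely, and $\lim_i\rho^i(a)$ exists.
\end{proof}

As with any contraction, the limit $\rho$ is the only fixed point of $F$, and $\|F^i(x)-\rho\|\leq\lambda^i$ for every assignment $x$. Some restriction on $\gamma$ is needed under \sem{ddrl} too, even on a single cycle.

\begin{example}\label{ex:div}
Take the QBAF of Example~\ref{ex:intro} under \sem{ddrl}, with $k=100$, $\gamma=4$ and either $q$. The common strength $u$ is replaced by $(D(1-4u)+1)/2$. Since
\[
\tfrac1k\ln(1+e^{kz})-\max\{0,z\}=\tfrac1k\ln(1+e^{-k|z|})\in[0,0.01],
\]
$D$ is within $0.01$ of $\drelu$. So any $u\geq1/2$ is followed by a value at most $0.01$, and any $u\leq0.01$ by a value above $1/2$. The computation starts at $u=1$ and diverges. Hence Theorem~3 of \citet{Alfano26a}, which asserts convergence for all $\gamma$ when each argument lies on at most one cycle, does not hold as stated. \hfill$\Box$
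\end{example}

\paragraph{Strongly Connected Components.}
The rest of this section is not needed for Theorem~\ref{thm:main}. In a revised version of their paper, \citet[Proposition~1]{Alfano26b} give a finer condition that counts only the parents lying in the same strongly connected component (SCC). It too follows from Proposition~\ref{prop:agg}.

Consider any update function $F(x)(a)=\iota_a(\delta_q)$ with $\iota_a:\mathbb R\to[0,1]$. If $a$ has $n_+$ supporters and $n_-$ attackers, then $\delta_q=\eta\alpha$ lies in $[-n_-,n_+]$. Let $\lambda_a^+,\lambda_a^-\geq0$ be Lipschitz constants of $\iota_a$ on $[0,n_+]$ and on $[-n_-,0]$, respectively. Let $s_a$ and $r_a$ count the supporters and the attackers of $a$ within its SCC, and put $c=1+m_q$.

\begin{proposition}\label{prop:scc}
Suppose that $A$ is finite and that, for every $a\in A$,
\[
L_a=\max\{\lambda_a^+(s_a+c\,r_a),\ \lambda_a^-(c\,s_a+r_a)\}<1 .
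\]
Then the computation converges from every initial assignment.
\end{proposition}

\begin{proof}
Let $\osc(b)=\limsup_i\rho^i(b)-\liminf_i\rho^i(b)$, and suppose that $\osc$ is not identically zero. Take the first SCC, in a topological order, on which it is not identically zero. Let $a$ maximize $\osc$ on that SCC, and put $\omega=\osc(a)>0$. Parents of $a$ outside the SCC have $\osc=0$.

Fix $\varepsilon>0$, and set $P=s_a\omega+\varepsilon$ and $N=r_a\omega+\varepsilon$. For all large $i,j$, the assignments $x=\rho^i$ and $x'=\rho^j$ satisfy $|\alpha_+-\alpha_+'|\leq P$ and $|\alpha_--\alpha_-'|\leq N$, so $|\alpha-\alpha'|\leq P+N$. We bound $T=|\rho^{i+1}(a)-\rho^{j+1}(a)|$.
\begin{itemize}
\item If $\alpha,\alpha'\geq0$, then $\mu=\alpha_-$ and $\mu'=\alpha_-'$, so Proposition~\ref{prop:agg} gives $T\leq\lambda_a^+(P+cN)$.
\item If $\alpha,\alpha'\leq0$, then symmetrically $T\leq\lambda_a^-(cP+N)$.
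\item If the signs are opposite, then $|\delta_q|+|\delta_q'|\leq|\alpha|+|\alpha'|=|\alpha-\alpha'|$. Comparing both values of $\iota_a$ with $\iota_a(0)$ gives $T\leq\max\{\lambda_a^+,\lambda_a^-\}(P+N)$.
\end{itemize}
In every case $T\leq\max\{\lambda_a^+(P+cN),\lambda_a^-(cP+N)\}$. Taking the limit superior as $i,j\to\infty$, and then letting $\varepsilon\to0$, yields $\omega\leq L_a\omega<\omega$, a contradiction.
\end{proof}

The statement of \citet{Alfano26b} is the case in which $\iota_a$ is the influence function of \sem{drl} or of their quadratic-energy semantics, and $\lambda_a^\pm$ are its maximum slopes on positive and negative aggregates.

\section{Discussion and Conclusion}

Convergence conditions relating the in-degree to the slope of the influence function go back to \citet{MN18}. \citet[Proposition~3.3]{Potyka19} derived them from the contraction principle of \citet{Banach22}, and observed that Lipschitz continuity can replace differentiability. The last step of Theorem~\ref{thm:main} is this standard argument. It requires a Lipschitz constant for the aggregation, which that work does not supply for $\delta_q$.

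The closest work is that of \citet{Alfano26a,Alfano26b}, to whom the semantics, the constants $2$ and $3$, and the convergence conditions are due. Their revised version already treats \sem{drl} without smoothing. It also contains the factorization $\delta_q=\eta\alpha$, an expression for $\eta$ through the ratio of the weaker side to the stronger, and the representation of $\drelu$ as a difference of two rectifiers. Estimating a normalized quantity by adding and subtracting a mixed term is a classical device, familiar from inequalities for unit vectors such as that of \citet{DW64}. What we add is the use of the coordinates $(\alpha,m_q\mu)$ together with Equation~\ref{eq:key}.

We have not seen the original authors' written-out derivation of the constants, so our comparison is with the route through differentiation that their text indicates. On that route one computes the two partial derivatives of $\delta_q$ for each $q$, and transfers them from the region $\alpha_+>\alpha_-$ to the opposite one. One then deals with the diagonal, where the formula changes, and with the origin, where $\delta_q$ is not differentiable. Finally, one applies the mean value theorem to $\delta_q$ and to $\ddrelu_k$. Equation~\ref{eq:key} holds for both variants and at all pairs of points, so none of these steps occurs in our proof of Theorem~\ref{thm:main}. It also explains the constants: the margin contributes $d$, and the weaker side contributes a further $d$ or $2d$.

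The conditions proved here are sufficient ones. We have not determined the largest $\gamma$ that guarantees convergence for a given $d$.

\end{document}
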